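# The rate of asynchronous two-stage methods for symmetric M-matrices under time-varying schedules

Claude

*Autonomous unpublished manuscript*

**Summary.** Asynchronous two-stage methods are analyzed when processor speeds, delays and numbers of inner iterations change arbitrarily in time. Each inner iteration is assumed to start from the latest value of its own block. The state of the machine at time $t$ determines an eigenvalue $\lambda(t)$. For symmetric nonsingular M-matrices with symmetric regular outer and weak regular inner splittings, the error decays at least like $\exp(-\frac14\int_0^t\lambda)$. No other function of the momentary state improves this rate by more than an absolute factor, provided that the slowest processor is refreshed within time $1/(2\lambda)$. For the discrete Laplacian in dimension $d\ge3$, the running time is thus controlled by the mean of order $d/2$ of the processor times rather than by their maximum, and this order is optimal. The bounds extend to convection-diffusion matrices with bounded drift. For general M-matrices they fail with any absolute constant.

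*Mathematics Subject Classification (2020):* 65F10, 65Y05

## 1. Introduction and preliminaries

We are concerned with a linear system $Ax=b$ whose $n$ unknowns are divided into $q$ blocks $x^{(1)},\dots,x^{(q)}$, one for each processor. A two-stage method is specified by an outer splitting $A=M-N$ with $M=\operatorname{diag}(M_i)$, and by inner splittings $M_i=F_i-G_i$. Frommer and Szyld [11] proved that its asynchronous versions converge for suitable splittings of monotone matrices and H-matrices, whatever the numbers of inner steps. Since we want to measure speed, we write their totally asynchronous method in physical time.

**Algorithm 1.1.** (Asynchronous Two-stage) The vector $x(0)$ is given, and each block is constant between its updates. An update of block $i$ that is completed at time $t>0$ sets $y_0=x^{(i)}(t-)$, computes

$$F_iy_j=G_iy_{j-1}+\sum_{\ell=1}^qN_{i\ell}\,x^{(\ell)}(\sigma_{j\ell})+b^{(i)},\qquad j=1,\dots,s, \tag{1}$$

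and puts $x^{(i)}(t)=y_s$. The number $s\ge1$ and the reading times $\sigma_{j\ell}\in[0,t)$ depend on the update.

Every block is updated infinitely often, but only finitely often in a bounded interval, and the reading times tend to infinity with $t$. These data form the *schedule*. The outer asynchronous method is the case in which $\sigma_{j\ell}$ does not depend on $j$.

The point of such a method is that nobody waits for the slowest processor. The general estimates nevertheless charge exactly this wait. They grant one contraction factor for each period in which *all* blocks have been refreshed; see Baudet [2], Bertsekas and Tsitsiklis [4], and Feyzmahdavian and Johansson [10]. Estimates for randomized relaxation likewise involve the largest delay [1], [5]. Hook and Dingle [12] and Wolfson-Pou and Chow [18] have studied, in models and experiments, how much better asynchronous Jacobi can do.

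More can be said if each processor or link has its own *fixed* bound on the delays. One may then adapt a weighted max-norm to these bounds; cf. [7], [9]. Closest in spirit to our results is the work of Even, Hendrikx and Massoulié [8]. They bound the rate of a randomized gossip method, with step sizes tuned to fixed local delay bounds, by the spectral gap of a weighted graph. In such estimates a processor that is occasionally slow counts as always slow. When the load moves around the machine, one is back at the worst case. Guarantees free of the largest delay are known for stochastic gradient descent [17], but there any worker can update all the unknowns.

We show that for symmetric problems it suffices to freeze the machine at each instant, compute the rate of the frozen machine, and integrate over time. To our knowledge, no estimate of this kind was known, even for the point Jacobi method.

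In Sect. 2 we bound the error by a monotone iteration. Section 3 contains the main result, Theorem 3.1, and a converse. In Sect. 4 we evaluate the rate for the Laplacian in terms of the ordered list of processor times. Nonsymmetric matrices are treated in Sect. 5. The remainder of this section collects the definitions and preliminary facts.

Inequalities, absolute values, and products and powers of vectors are understood entrywise, as are inequalities between matrices. We write $\preceq$ for the positive semidefinite order, $\|x\|_A^2=x^TAx$, and $e(t)=x(t)-A^{-1}b$. M-matrices are always nonsingular. A splitting $A=M-N$ is regular if $M^{-1}\ge O$ and $N\ge O$. It is weak regular if $M^{-1}\ge O$ and $M^{-1}N\ge O$. In both cases $A^{-1}\ge O$ implies $\rho(M^{-1}N)<1$. See [3] for this and for the Perron–Frobenius theory used below. We work with two hypotheses.

**(A)** $A^{-1}\ge O$, the splitting $A=M-N$ is regular, and the matrices $F_i^{-1}$, $R_i=F_i^{-1}G_i$ and $S_i=G_iF_i^{-1}$ are nonnegative.

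**(S)** $A$ is symmetric positive definite, and all $M_i$ and $F_i$ are symmetric.

Under (S) we have $S_i=R_i^T$, so that (A) is just the hypothesis of [11, Theorem 4.3]. Both hold if $A$ is a symmetric M-matrix, $M_i=A_{ii}$, and the inner method is Jacobi, symmetric Gauss–Seidel, or an exact solver.

**Definition 1.2.** An inner step (1) is *$\tau$-fresh* if neither it nor any later step of the same block has a reading time smaller than $\tau$. A system of *epochs* consists, for each $i$, of times $0=t_{i,0}<t_{i,1}<\cdots$ and integers $s_{i,m}\ge1$ with the following property: the updates of block $i$ completed in $(t_{i,m-1},t_{i,m}]$ contain at least $s_{i,m}$ steps that are $t_{i,m-1}$-fresh. For $t_{i,m-1}\le t<t_{i,m}$ we put

$$a_i(t)=t_{i,m}-t_{i,m-1},\qquad s_i(t)=s_{i,m}.$$

Every schedule has such systems, and our upper bounds hold for each of them. The epochs of different blocks are unrelated. If a processor reads the current values, computes, writes and at once reads again, its updates can be taken as its epochs. Communication delays make the epochs longer.

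Let $Q_i(s)=\sum_{j=0}^{s-1}R_i^jF_i^{-1}$. The matrix

$$T(t)=I-\operatorname{diag}\big(Q_i(s_i(t))\big)A$$

describes one synchronous two-stage step. Under (A) it is nonnegative and has spectral radius less than one [11, proof of Theorem 2.2]. Hence

$$B(t)=\Omega(t)A,\qquad \Omega(t)=\operatorname{diag}\big(Q_i(s_i(t))/a_i(t)\big), \tag{2}$$

is an M-matrix. Its smallest real eigenvalue $\lambda(t)$ is positive and has a nonnegative eigenvector. We call $\lambda(t)$ the *instantaneous rate*, and put

$$\Lambda(t)=\int_0^t\lambda(\tau)\,d\tau .$$

**Lemma 1.3.** *Let (A) hold.*

*(a) $F_i^{-1}\le Q_i(s)\le M_i^{-1}$ and $I-M_iQ_i(s)=S_i^s$.*

*(b) If (S) also holds, then $M_i$ and $Q_i(s)$ are symmetric positive definite, and*

$$\lambda(t)=\min_{x\neq0}\frac{(Ax)^T\Omega(t)Ax}{x^TAx}=\min_{x\ne0}\frac{x^TAx}{x^T\Omega(t)^{-1}x}. \tag{3}$$

*Proof.* Part (a) follows from $Q_i(s)=(I-R_i^s)M_i^{-1}$ and $M_iR_i=S_iM_i$.

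For (b), the symmetric matrix $A^{1/2}M^{-1}A^{1/2}$ is similar to $I-M^{-1}N$, and $\rho(M^{-1}N)<1$. So $M$ is positive definite. Each $R_i^jF_i^{-1}$ is symmetric, and $M_i^{1/2}Q_i(s)M_i^{1/2}$ is similar to $I-R_i^s$, where $\rho(R_i)<1$. So $Q_i(s)$ is positive definite. Now (3) is Rayleigh's principle. □

## 2. A monotone majorant

Assume (A), fix a system of epochs, and let $v$ be a vector with $Av\ge0$. Define $u(t)$ by $u(0)=v$, by keeping $u^{(i)}$ constant on each interval $[t_{i,m-1},t_{i,m})$, and by

$$u^{(i)}(t_{i,m})=u^{(i)}(t_{i,m-1})-Q_i(s_{i,m})\,r^{(i)}(t_{i,m-1}),\qquad r(t)=Au(t). \tag{4}$$

This is the error of an outer asynchronous method with one update per epoch. When a block $i$ is fixed, we write $t_m,s_m$ for $t_{i,m},s_{i,m}$, and

$$g_m=r^{(i)}(t_m),\qquad \delta_m=Q_i(s_m)g_{m-1},\qquad f_m=\big(N(u(t_{m-1})-u(t_m))\big)^{(i)}.$$

Thus $\delta_m$ is the correction made in epoch $m$, and $f_m$ is the residual that flows into the block in the meantime.

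**Lemma 2.1.** *The vector $u(t)$ decreases to zero, and $r(t)\ge0$. Moreover $\delta_m\ge0$, $f_m\ge0$, and*

$$g_m=S_i^{s_m}g_{m-1}+f_m, \tag{5}$$

$$g_{m-1}\le r^{(i)}(t)\le g_{m-1}+f_m\qquad(t_{m-1}\le t<t_m). \tag{6}$$

*Proof.* Identity (5) follows from (4) and Lemma 1.3 (a). For $t_{m-1}\le t<t_m$ we have

$$r^{(i)}(t)=g_{m-1}+\big(N(u(t_{m-1})-u(t))\big)^{(i)}. \tag{7}$$

We use induction over the ends of the epochs of all blocks, in increasing order. If $r\ge0$ before time $t$, then all jumps of $u$ up to and including $t$ are nonpositive. By (5) and (7), $r(t)\ge0$. This proves the sign assertions, and (6) follows from (7).

Since $u=A^{-1}r\ge0$, the vector $u(t)$ has a limit, and $\delta_m\to0$. From $0\le F_i^{-1}g_{m-1}\le\delta_m$ we get $g_m\to0$ for every block. The limit therefore solves $Au=0$. □

Comparison with a monotone iteration is a standard device; see [4]. The form we need is the following.

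**Lemma 2.2.** *If $|e(0)|\le v$, then the error of Algorithm 1.1 satisfies $|e(t)|\le u(t)$ for all $t$. This remains true, with the same $u$, if the inner steps are carried out with any weak regular splittings $M_i=\hat F_i-\hat G_i$ such that $\hat F_i^{-1}\ge F_i^{-1}$.*

*Proof.* We prove the second, more general, statement. Suppose that $t$ is the first time at which the inequality fails, and that it fails in block $i$. We consider only updates completed by time $t$. They read at times at which the inequality holds.

For $m\ge1$ put $c_m=(Nu(t_{m-1}))^{(i)}$ and

$$y_{m,0}=u^{(i)}(t_{m-1}),\qquad y_{m,j+1}=y_{m,j}-F_i^{-1}(M_iy_{m,j}-c_m).$$

Then $M_iy_{m,j}-c_m=S_i^jg_{m-1}\ge0$. So $y_{m,j}$ decreases in $j$, and $y_{m,s_m}=u^{(i)}(t_m)$.

The errors read by a $t_{m-1}$-fresh step are bounded in modulus by $u(t_{m-1})$, because $u$ decreases. If the error of the inner iterate is bounded by $y_{m,j}$ before such a step, then afterwards it is bounded by

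$$\hat F_i^{-1}\hat G_iy_{m,j}+\hat F_i^{-1}c_m=y_{m,j}-\hat F_i^{-1}(M_iy_{m,j}-c_m)\le y_{m,j+1}. \tag{8}$$

We claim that, whenever $t_m\le t$, the vector $u^{(i)}(t_m)$ bounds $|e^{(i)}(t_m)|$ and the errors of all later inner iterates under consideration. For $m=0$ this follows from (8), since all steps are $0$-fresh.

Suppose that it holds for $m-1$. The last $s_m$ steps of epoch $m$ are $t_{m-1}$-fresh, and the first of them starts with an error bounded by $y_{m,0}$. By (8) they end with an error bounded by $y_{m,s_m}=u^{(i)}(t_m)$. All later steps are $t_{m-1}$-fresh as well, and so they preserve this bound. The claim follows.

Taking $m$ with $t_m\le t<t_{m+1}$ gives a contradiction. □

In [11] an update may also start from an outdated value of its own block. Lemma 2.2, and with it all the upper bounds below, covers this case if no credit is taken for additional inner steps. Put $s_{i,m}=1$, and require that epoch $m$ contain an update from which on all starting values and data of the block are read at times $\ge t_{m-1}$. By (8), each of these updates ends with an error bounded by $y_{m,1}=u^{(i)}(t_m)$.

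## 3. The rate of convergence

A weighted max-norm cannot follow $\lambda(t)$, because the eigenvector of $B(t)$ moves with the slow processors. We use instead the energy of the majorant, a functional that does not depend on the schedule. That the energy of a nonnegative potential decreases with the potential is classical. A related use of symmetry to defeat an arbitrary scheduler occurs in the work of Coppersmith, Tetali and Winkler [6] on collisions of random walks.

**Theorem 3.1.** *Let (A) and (S) hold, and let $|e(0)|\le v$ with $Av\ge0$. Then, for every schedule and every system of epochs, the error of Algorithm 1.1 satisfies $|e(t)|\le u(t)$, where*

$$\|u(t)\|_A\le\exp\Big(\frac12-\frac14\int_0^t\lambda(\tau)\,d\tau\Big)\,\|v\|_A . \tag{9}$$

*In particular, $\|e(t)\|_\infty\le K\exp(-\Lambda(t)/4)\,\|e(0)\|_\infty$, where $K$ depends only on $A$. The same estimates hold for the inner splittings $\hat F_i-\hat G_i$ of Lemma 2.2.*

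*Proof.* Let $E(t)=u(t)^TAu(t)$. The symmetry of $A$ gives

$$E(t-)-E(t)=\big(u(t-)-u(t)\big)^T\big(r(t-)+r(t)\big).$$

By Lemma 2.1, $E$ decreases to zero. Hence, for every $\tau\ge0$,

$$E(\tau)=\sum_{i=1}^q\ \sum_{m:\,t_{i,m}>\tau}W_{i,m},\qquad W_{i,m}=\delta_m^T\big(r^{(i)}(t_m-)+g_m\big), \tag{10}$$

where $\delta_m,t_m,g_m$ refer to block $i$. Our aim is the inequality

$$\int_\tau^\infty r(t)^T\Omega(t)\,r(t)\,dt\le2E(\tau). \tag{11}$$

The difficulty is that $r(t)$ contains residual which the processors have not yet seen. Its contribution will be charged to later epochs of the same block.

Fix $i$, and abbreviate $Q_m=Q_i(s_m)$. Put

$$z_m=S_i^{s_m}g_{m-1}\ge0,\qquad H_m=g_m^TM_i^{-1}g_m,\qquad D_m=\delta_m^T(g_{m-1}+z_m).$$

By (5) and (6),

$$W_{i,m}\ge D_m+\delta_m^Tf_m. \tag{12}$$

Lemma 1.3 (a) gives $\delta_m=M_i^{-1}(g_{m-1}-z_m)$, and therefore

$$D_m=H_{m-1}-z_m^TM_i^{-1}z_m .$$

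Since $g_m=z_m+f_m$, and $z_m$, $f_m$ and $M_i^{-1}$ are nonnegative, we also have

$$H_m\ge z_m^TM_i^{-1}z_m+f_m^TM_i^{-1}f_m .$$

Together with $Q_m\le M_i^{-1}$, the last two relations yield

$$f_m^TQ_mf_m\le D_m+H_m-H_{m-1}. \tag{13}$$

Now let $t_{m-1}\le t<t_m$. Using (6) and $Q_m\ge O$, then $\delta_m^Tg_{m-1}\le D_m$ and (13), and finally (12), we obtain

$$\begin{aligned}
r^{(i)}(t)^TQ_m\,r^{(i)}(t)&\le(g_{m-1}+f_m)^TQ_m(g_{m-1}+f_m)\\
&=\delta_m^Tg_{m-1}+2\delta_m^Tf_m+f_m^TQ_mf_m\\
&\le 2D_m+2\delta_m^Tf_m+H_m-H_{m-1}\\
&\le2W_{i,m}+H_m-H_{m-1}.
\end{aligned}$$

After division by $a_i(t)=t_m-t_{m-1}$, the integral of the left side over any part of the epoch is bounded by the last expression. Sum over all $m$ with $t_m>\tau$. The differences $H_m-H_{m-1}$ have a nonpositive sum, because $H_m\ge0$ and $H_m\to0$. Summing over $i$ and using (10) proves (11).

By (3) and (11),

$$\int_\tau^\infty\lambda(t)E(t)\,dt\le2E(\tau)\qquad\text{for all }\tau\ge0 .$$

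The passage from here to exponential decay is a known argument [14, Chap. 8], which we include. Regard $E$ as a function of $y=\Lambda(t)$, extended by zero if $\Lambda$ is bounded, and let $Y(y)=\int_y^\infty E$. Then $Y'=-E\le-Y/2$ almost everywhere, so that $Y(y)\le2E(0)\exp(-y/2)$. Since $E$ decreases, for $y\ge2$ we have

$$2E(y)\le Y(y-2)\le2E(0)\exp(1-y/2).$$

For $y<2$ the resulting bound on $E(y)$ is trivial. This proves (9).

The bound $|e(t)|\le u(t)$ is Lemma 2.2. For the max-norm estimate, take for $v$ a multiple of the positive vector $A^{-1}(1,\dots,1)^T$, and use $u_j^2\le(A^{-1})_{jj}\|u\|_A^2$. □

The constant $1/4$ does not depend on the matrix, the partition, the delays or the ratios of the processor speeds. The algorithm itself is unchanged and uses no knowledge of the schedule. The last sentence of the theorem covers, for instance, inner Gauss–Seidel steps for a symmetric M-matrix, with $\lambda$ computed from the Jacobi splitting.

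As in [11], there is a companion result for H-matrices. Let $\langle X\rangle$ denote the comparison matrix, with diagonal entries $|x_{jj}|$ and off-diagonal entries $-|x_{jk}|$.

**Theorem 3.2.** *Suppose that $\bar A=\langle M\rangle-|N|$ is an M-matrix, that $\langle M_i\rangle=\langle F_i\rangle-|G_i|$, and that $\bar A$, $\langle M_i\rangle$ and $\langle F_i\rangle$ are symmetric. Then the estimates of Theorem 3.1 hold for Algorithm 1.1, with $A$ replaced by $\bar A$, and with $u$ and $\lambda$ computed from these comparison splittings.*

*Proof.* The matrices $\langle M\rangle\ge\bar A$ and $\langle F_i\rangle\ge\langle M_i\rangle$ are M-matrices, and $|F_i^{-1}|\le\langle F_i\rangle^{-1}$; see [11, Lemma 1.2]. So the comparison splittings satisfy (A) and (S). Run the comparison method with the same schedule and with initial error $|e(0)|$. By induction over the inner steps, its error bounds $|e(t)|$. Now apply Theorem 3.1. □

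We turn to the converse. A schedule is *steady* if, for $m=1,2,\dots$, block $i$ reads at time $(m-1)a_i$, performs $s_i$ inner steps, and completes its update at time $ma_i$. With the updates as epochs, $T$ and $\lambda$ are constant. Put $a_{\max}=\max_ia_i$.

**Theorem 3.3.** *Let (A) hold and let the schedule be steady.*

*(a) If $\lambda a_{\max}<1$, there is a nonzero initial error $e(0)\ge0$ such that*

$$e(t)\ge\exp\Big(-\frac{\lambda t}{1-\lambda a_{\max}}\Big)e(0)\qquad\text{for all }t\ge0.$$

*(b) In every case there is a nonzero initial error with $\|e(t)\|_\infty\ge\frac12\|e(0)\|_\infty$ for all $t<1/(3\lambda)$.*

*Proof.* (a) Let $e(0)=y\ge0$ be an eigenvector of (2) for $\lambda$, and let $\gamma=\lambda/(1-\lambda a_{\max})$. Since $1-\xi\ge\exp(-\xi/(1-\xi))$ for $0\le\xi<1$,

$$(Ty)^{(i)}=(1-\lambda a_i)y^{(i)}\ge\exp(-\gamma a_i)y^{(i)}.$$

The assertion holds in block $i$ before its first update. For $ma_i\le t<(m+1)a_i$ with $m\ge1$, induction over the update times and $T\ge O$ give

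$$e^{(i)}(t)=\big(Te((m-1)a_i)\big)^{(i)}\ge\exp(-\gamma ma_i)y^{(i)}\ge\exp(-\gamma t)y^{(i)}.$$

(b) If $\lambda a_{\max}<1/3$, use (a). Otherwise the slowest block is not updated before time $1/(3\lambda)$, and we take $e(0)=(1,\dots,1)^T$. □

Under (A) and (S), the worst-case asymptotic rate of a steady schedule with $\lambda a_{\max}\le1/2$ therefore lies between $\lambda/4$ and $2\lambda$. Suppose now that $\varphi$ is any function of the momentary data $(a_i,s_i)_{i\le q}$ such that the error is $O(\exp(-\int_0^t\varphi))$ for all schedules. Then $\varphi\le2\lambda$ wherever $\lambda a_{\max}\le1/2$. It is in this sense that Theorem 3.1 is optimal. A particular unsteady schedule may converge faster than (9) predicts.

## 4. The discrete Laplacian

Let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,L\}^d$, with diagonal entries $2d$, so that $n=L^d$. Let $L=pw$ with $p\ge3$, and divide the grid into $q=p^d$ cubes of side $w$. We take $M_i=A_{ii}$ and the damped Jacobi splitting $F_i=4dI$. Jacobi, Gauss–Seidel, symmetric Gauss–Seidel and exact inner solvers all satisfy $\hat F_i^{-1}\ge F_i^{-1}$, so the upper bounds apply to them as well. The letter $C$ denotes positive constants that depend only on $d$, unless stated otherwise.

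The relevant cost of processor $i$ turns out to be

$$c_i=\frac{a_i}{\min(s_i,w)}.$$

This is its time per inner step, when at most $w$ steps per epoch are counted. Let $c_{(1)}\ge\dots\ge c_{(q)}$ be these numbers in decreasing order, and put

$$\Theta=\max_{1\le k\le q}\psi(k)\sum_{j=1}^kc_{(j)},\qquad
\psi(k)=\begin{cases}q,&d=1,\\1+\ln(q/k),&d=2,\\k^{2/d-1},&d\ge3.\end{cases}$$

For $d\ge3$, summation of $j^{-2/d}$ shows that

$$\max_kk^{2/d}c_{(k)}\le\Theta\le\frac d{d-2}\max_kk^{2/d}c_{(k)}. \tag{14}$$

**Theorem 4.1.** *For the matrix and splittings above, $1/\lambda\le Cw^2\Theta$ at every instant. Conversely, any list of $q$ pairs $(a_i,s_i)$ can be assigned to the blocks in such a way that $1/\lambda\ge w^2\Theta/C$.*

*Proof.* The eigenvalues $\mu$ of $R_i=I-M_i/(4d)$ lie in $(0,1)$. The corresponding eigenvalues of $Q_i(s)^{-1}$ are

$$\frac{4d}{1+\mu+\dots+\mu^{s-1}}=4d(1-\mu)+\frac{4d\,\mu^s}{1+\mu+\dots+\mu^{s-1}}.$$

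Consequently

$$\tfrac12\Big(M_i+\frac{4d}sI\Big)\preceq Q_i(s)^{-1}\preceq M_i+\frac{4d}sI. \tag{15}$$

*Reduction to the grid of blocks.* Extend a vector $x$ by zero outside the grid, so that $x^TAx$ is the sum of its squared differences over all edges. Let $E_i$ be the part of this sum that comes from edges inside block $i$, and let $\bar x_i$ be the mean of $x^{(i)}$. The discrete Poincaré and trace inequalities for a cube state that

$$\sum_{\xi\in\text{block }i}(x_\xi-\bar x_i)^2\le Cw^2E_i,\qquad\sum_{\xi\in\text{a face of block }i}(x_\xi-\bar x_i)^2\le CwE_i. \tag{16}$$

The form $x^{(i)T}M_ix^{(i)}$ equals $E_i$ plus the sums of $x_\xi^2$ over the $2d$ faces. Hence (15) and (16) give

$$x^T\Omega^{-1}x\le C\sum_ic_i\big(w^2E_i+w^d\bar x_i^2\big). \tag{17}$$

Two adjacent blocks $i,\ell$ are joined by $w^{d-1}$ edges. By the second inequality in (16), $w^{d-1}(\bar x_i-\bar x_\ell)^2$ is at most $Cw(E_i+E_\ell)$ plus three times the sum of the squared differences on these edges. The same holds at the outer boundary, with $\bar x_\ell=E_\ell=0$. If $A_c$ is the Dirichlet Laplacian on $\{1,\dots,p\}^d$, it follows that

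$$w^{d-2}\,\bar x^TA_c\bar x\le C\,x^TAx. \tag{18}$$

Since $c_{(1)}\le\Theta$, the upper bound follows from (3), (17) and (18) once we prove that

$$\sum_ic_iy_i^2\le C\Theta\,y^TA_cy\qquad\text{for all }y\in\mathbb R^q. \tag{19}$$

*Proof of (19).* We use Maz'ya's capacity method [16]. Let $\Delta$ be the distance between the coarse grid points $i$ and $\ell$. The standard estimates of the Green function [15, Chap. 1], together with its monotonicity in the domain, show that $(A_c^{-1})_{i\ell}$ is at most

$$Cp\quad(d=1),\qquad C\ln\frac{4p}{1+\Delta}\quad(d=2),\qquad C(1+\Delta)^{2-d}\quad(d\ge3).$$

The $j$-th nearest point to $i$ has $1+\Delta\ge j^{1/d}/2$. So the indicator vector $\chi$ of a set $X$ of $k$ points satisfies $\chi^TA_c^{-1}\chi\le Ck^2\psi(k)$. If $y=1$ on $X$, then

$$k^2=(\chi^Ty)^2\le(\chi^TA_c^{-1}\chi)(y^TA_cy),$$

and therefore

$$\sum_{i\in X}c_i\le\frac{\Theta}{\psi(k)}\le C\Theta\,y^TA_cy. \tag{20}$$

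It suffices to prove (19) for $y\ge0$. For $j\in\mathbb Z$ let

$$X_j=\{i:y_i\ge2^j\},\qquad y^{[j]}=\min\big((y-2^{j-1})_+,2^{j-1}\big).$$

Along any edge the differences of the $y^{[j]}$ have one sign and add up to the difference of $y$. Thus $\sum_j\|y^{[j]}\|_{A_c}^2\le\|y\|_{A_c}^2$. Applying (20) to $2^{1-j}y^{[j]}$ gives

$$\sum_ic_iy_i^2\le\sum_j4^{j+1}\sum_{i\in X_j}c_i\le16C\Theta\sum_j\|y^{[j]}\|_{A_c}^2,$$

which proves (19).

*The lower bound.* Let $p'=\lfloor p/3\rfloor\ge p/6$. Replace a maximizing index in $\Theta$ by $(p')^d$ if it is larger. Since $\psi(k)$ and $c_{(k)}$ are nonincreasing, we obtain $k\le(p')^d$ with

$$\psi(k)\sum_{j\le k}c_{(j)}\ge6^{-d}\Theta .$$

Place the $k$ most costly processors in a cube of $h=\lceil k^{1/d}\rceil$ blocks per side, with at least $p'$ layers of blocks around it. Let $\Delta$ now be the max-norm distance of a grid point from this cube, and define

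$$x=\Big(1-\frac{\Delta}{p'w}\Big)_+,\qquad x=\Big(1-\frac{\ln(1+\Delta/(hw))}{\ln(1+p'/h)}\Big)_+,\qquad x=\Big(1-\frac{\Delta}{hw}\Big)_+$$

for $d=1$, $d=2$ and $d\ge3$, respectively. At most $C(hw+\Delta)^{d-1}$ edges join the levels $\Delta$ and $\Delta+1$. Summing over the levels gives $x^TAx\le Cw^{d-2}/\psi(k)$ in all three cases.

Since $x=1$ on the $k$ chosen blocks, (15) gives $x^T\Omega^{-1}x\ge w^d\sum_{j\le k}c_{(j)}$. The assertion follows from (3). □

By (14), for $d\ge3$ the $k$-th slowest processor enters the running time with weight $k^{2/d}$. An estimate based on the slowest processor gives that one the weight $q^{2/d}$ instead of $1$. Combining Theorems 3.1 and 4.1, we obtain a bound in terms of a single average over processors and time.

**Corollary 4.2.** *Let $\alpha=d/2$ if $d\ge3$, let $\alpha>1$ if $d=2$, and let $\alpha=1$ if $d=1$. For any schedule and any system of epochs, put*

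$$\bar c(t)=\Big(\frac1{qt}\sum_{i=1}^q\int_0^tc_i(\tau)^\alpha\,d\tau\Big)^{1/\alpha}.$$

*Then, with $C$ depending only on $d$ and $\alpha$,*

$$\|e(t)\|_\infty\le3\sqrt{dn}\,\exp\Big(-\frac t{CL^2\,\bar c(t)}\Big)\|e(0)\|_\infty. \tag{21}$$

*For $d\ge3$ this is false for every $0<\alpha<d/2$.*

*Proof.* Hölder's inequality gives

$$\sum_{j\le k}c_{(j)}\le k^{1-1/\alpha}\Big(\sum_ic_i^\alpha\Big)^{1/\alpha},\qquad\text{so that}\qquad\Theta\le Cq^{2/d}\Big(\frac1q\sum_ic_i^\alpha\Big)^{1/\alpha}.$$

Since $w^2q^{2/d}=L^2$, Theorem 4.1 and Jensen's inequality yield $\Lambda(t)\ge t/(CL^2\bar c(t))$.

Apply (9) with $v=(1,\dots,1)^T$. We have $\|v\|_A^2=2dL^{d-1}$. Summation along a grid line gives $\|u\|_\infty^2\le L\|u\|_A^2$. Hence

$$\|u(t)\|_\infty\le3\sqrt{dn}\,\exp(-\Lambda(t)/4), \tag{22}$$

and (21) follows by scaling.

For the last assertion take $w=1$ and a steady schedule in which one block has $a_i=q^{1/\alpha}$ and all others have $a_i=1$. Then $\bar c\le2^{1/\alpha}$. The error of the slow block is unchanged until time $L^{d/\alpha}$. If $d/\alpha>2$, this contradicts (21) for large $L$. □

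The corollary applies to each realization of a random schedule. Suppose that the epoch lengths are at least one and have moments of order $\alpha+1$ bounded by $K$. For $t\ge1$, at most $2t$ epochs of a block begin before time $t$, so the expectation of $\bar c(t)^\alpha$ is at most $2K$. No independence is needed.

**Example 4.3.** (A wandering slow processor) Let $d\ge3$ and $w=1$, and use the point Jacobi method. Let $i_0,i_1,\dots$ be a periodic walk through adjacent blocks that visits all of them. During $(kL^2,(k+1)L^2]$ processor $i_k$ completes only one update, while the others need unit time per update. Then $\bar c\le2$. By (21), the error is reduced by a factor $\varepsilon\le1/2$ in time $O(L^2\ln(n/\varepsilon))$. This is the order of the bound for a machine with no slow processor.

Every block sometimes has an epoch of length $L^2$. An estimate that uses only a fixed upper bound for each block must also cover the schedule in which all blocks are always slow. It cannot give less than order $L^4\ln(1/\varepsilon)$.

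The synchronous method really needs that long, even if processors wait only for their neighbours. Indeed, the step counts of neighbours then differ by at most one. By induction, processor $i_k$ has made at most $2k$ steps at time $kL^2$, and every processor at most $2k+dL$. But Jacobi's method needs order $L^2\ln(1/\varepsilon)$ steps when the initial error is the lowest eigenvector of $A$.

## 5. Nonsymmetric matrices

Symmetry cannot simply be dropped from Theorem 3.1.

**Example 5.1.** Let $(Ax)_i=x_i-\mu x_{i-1}$, with indices modulo $q\ge2$ and $\mu=2^{-1/q}$. Use the point Jacobi method, reading at the beginning of each epoch. Let $(kq,(k+1)q]$ be a single epoch of block $k\bmod q$, and let all other epochs have unit length.

The eigenvalue equation for the positive eigenvector of (2) gives $\prod_i(1-\lambda a_i)=1/2$, with all factors in $(0,1)$. Hence $\lambda\sum_ia_i\ge1/2$, and $\lambda(t)\ge1/(4q)$ at all times. On the other hand, $e^{(k)}((k+1)q)=\mu\,e^{(k-1)}(kq)$. Starting from $e(0)=(1,\dots,1)^T$, we get $\|e(t)\|_\infty\ge2^{-t/q^2}$ at the times $t=kq$. The true rate is thus less than $3\lambda/q$.

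In this example the slow processor travels with the error. Theorem 3.1 shows that symmetry limits what can be lost in this way. We now show that the same is true of matrices that are close to symmetric in a suitable sense, by adapting Kingman's convexity argument for nonnegative matrices [13].

Let $A$ be an M-matrix and $M_i=A_{ii}$. Let $F=\operatorname{diag}(F_i)$ be a positive diagonal matrix such that $P=I-F^{-1}A\ge O$. Then (A) holds. Let $A_0$ be a symmetric M-matrix with the same partition and splittings of the same kind. Quantities that belong to $A_0$, for the same epochs, carry the subscript $0$.

For $0<\theta<1$ we write $P\prec_\theta P_0$ if there are a matrix $V\ge O$ and a vector $z>0$ such that

$$Vz\le z,\qquad P_{jk}\le(P_0)_{jk}^{\,\theta}\,V_{jk}^{\,1-\theta}\quad\text{for all }j,k. \tag{23}$$

**Theorem 5.2.** *In this setting, let $P\prec_\theta P_0$. Then $\lambda(t)\ge\theta\lambda_0(t)$, and for every schedule and every system of epochs*

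$$\|e(t)\|_\infty\le K\exp(-\theta\Lambda_0(t)/4)\,\|e(0)\|_\infty,$$

*with $K$ independent of the schedule and the epochs. If also $P_0\prec_\theta P$, then $\lambda_0(t)\ge\theta\lambda(t)$, and so the exponent may be replaced by $-\theta^2\Lambda(t)/4$. The error bounds also hold for the inner splittings $\hat F_i-\hat G_i$ of Lemma 2.2.*

*Proof.* For $y\ge0$, Hölder's inequality and (23) give $P(y^\theta z^{1-\theta})\le(P_0y)^\theta z^{1-\theta}$. Block $i$ of $T(t)y$ is obtained by repeating $s_i(t)$ times the operation that replaces block $i$ of $y$ by block $i$ of $Py$. This operation is monotone, and therefore

$$T(t)(y^\theta z^{1-\theta})\le(T_0(t)y)^\theta z^{1-\theta}. \tag{24}$$

Let $0<\mu<\lambda_0(t)$. Since $B_0(t)-\mu I$ is an M-matrix, there is $y>0$ with

$$0\le(T_0y)^{(i)}\le(1-\mu a_i)y^{(i)}\qquad\text{for all }i.$$

By (24), the positive vector $x=y^\theta z^{1-\theta}$ satisfies

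$$(Tx)^{(i)}\le(1-\mu a_i)^\theta x^{(i)}\le(1-\theta\mu a_i)x^{(i)}.$$

This says that $B(t)x\ge\theta\mu x$, whence $\lambda(t)\ge\theta\mu$. Letting $\mu$ tend to $\lambda_0(t)$ proves the first assertion. No symmetry was used, so the roles of $P$ and $P_0$ can be exchanged when $P_0\prec_\theta P$.

Next let $\|e(0)\|_\infty\le1$. Choose $v,v_0>0$ with $Av\ge0$ and $A_0v_0\ge0$, scaled so that

$$(1,\dots,1)^T\le v\le v_0^\theta z^{1-\theta}.$$

Each update (4) applies a block row of some $T(t)$ to an earlier value of $u$. Induction with (24), together with Lemma 2.2, gives

$$|e(t)|\le u(t)\le u_0(t)^\theta z^{1-\theta}. \tag{25}$$

It remains to apply (9) to $u_0$. □

The use of this theorem lies in the fact that $\theta$ can be independent of the mesh size. On the grid of Sect. 4, let $\xi^{j\pm}$ be the two neighbours of $\xi$ in direction $j$. Consider the central difference convection-diffusion matrix

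$$(Ax)_\xi=2d\,x_\xi-\sum_{j=1}^d\sum_\pm\Big(1\pm\frac{\beta_j(\xi)}L\Big)x_{\xi^{j\pm}},\qquad|\beta_j(\xi)|\le\beta, \tag{26}$$

with zero boundary values. The drift need not be smooth, and it need not be a gradient.

**Corollary 5.3.** *Let $A$ be given by (26), with $\beta>0$ and $L\ge8\beta+1$, and let $F=4dI$. Then Theorem 4.1 and the estimate (21) hold for $A$. The constants $C$ now depend also on $\beta$, and the factor $3$ in (21) is replaced by $6$.*

*Proof.* The matrix $A$ has nonpositive off-diagonal entries and is irreducibly diagonally dominant, so it is an M-matrix. Let $A_0$ be the Laplacian, and put

$$\nu=8\beta+1,\qquad\kappa=\min\Big(1,\frac{\exp(-2\nu)}{32d\beta^2}\Big),\qquad\theta=\frac\kappa{1+\kappa},\qquad\varepsilon_j=\frac{\beta_j(\xi)}L.$$

Let $V$ have diagonal entries $1/2$ and entries $(1\pm\varepsilon_j)^\eta/(4d)$ in the positions $(\xi,\xi^{j\pm})$. With $\eta=1+\kappa$, the second condition in (23) holds with equality. With $\eta=-\kappa$, it holds with $P$ and $P_0$ exchanged.

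In both cases $|\eta|\le2$ and $0\le\eta(\eta-1)\le2\kappa$. Since $|\varepsilon_j|\le1/2$, Taylor's formula gives

$$(1\pm\varepsilon_j)^\eta\le1\pm\eta\varepsilon_j+8\kappa\beta^2/L^2.$$

Let $z_\xi=2-\exp(\nu\xi_1/L-2\nu)$. Then $1\le z_\xi\le2$ on the grid and at its outer neighbours. Including these neighbours can only increase $Vz$. Thus

$$4d\,(Vz-z)_\xi\le-\exp\Big(\frac{\nu\xi_1}L-2\nu\Big)\Big(2\cosh\frac\nu L-2+2\eta\varepsilon_1\sinh\frac\nu L\Big)+\frac{32d\kappa\beta^2}{L^2}.$$

Since $\nu/L\le1$, the expression in the second pair of large parentheses is at least $(\nu^2-8\beta\nu)/L^2\ge1/L^2$. By the choice of $\kappa$, we get $Vz\le z$.

Hence $P\prec_\theta P_0$ and $P_0\prec_\theta P$, and Theorem 5.2 gives $\theta\lambda_0\le\lambda\le\lambda_0/\theta$. This carries over both parts of Theorem 4.1.

Finally, (25) holds with $v=v_0=(1,\dots,1)^T$. Together with (22) it gives

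$$\|e(t)\|_\infty\le6\sqrt{dn}\,\exp(-\theta\Lambda_0(t)/4)\,\|e(0)\|_\infty,$$

and $\Lambda_0(t)$ was bounded from below in the proof of Corollary 4.2. □
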